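# Fuzzy Cluster-Based Prototypes: How Many Samples Do They Average?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many samples a fuzzy *c*-means prototype averages when the number of prototypes grows with the sample size, as it does in adaptive prototype learning. With $n$ samples in $R^d$ and $k=n^\alpha$ prototypes, one expects the answer $n/k$. We show that this is correct for fuzzifiers $m<1+2/d$ and fails for $1+2/d<m<1+2/(d-2)$. In the second range, once $\alpha>2/(d(m-1))$, every prototype of every local optimum gives almost all of its weight to a bounded number of samples. For global optima, smooth densities and $1+2/d<m<1+2/(d-1)$, we find the number exactly. Almost every prototype is asymptotically the unweighted mean of $\ell$ samples, where $\ell$ is an explicit step function of $\alpha$ that has infinitely many jumps and does not depend on the density. We also show that, throughout the second range, locally optimal prototypes with zero training error on overlapping classes are almost all single samples in the limit.

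**Keywords:** adaptive prototype learning, cluster-based prototypes, fuzzy *c*-means, instance-based prototypes, phase transition, Riesz potential

## 1 Introduction

This section has two parts. The first reviews the work that leads to our question, and the second describes the answer.

### 1.1 Background

A nearest-prototype classifier can store selected samples, as the condensed nearest neighbor rule does (Hart, 1968), or it can store cluster centers. Chang et al. (2006) call these instance-based and cluster-based prototypes. Their adaptive prototype learning (APL) scheme clusters each class separately and raises the number of centers until the training samples are classified correctly. Its most accurate version uses fuzzy *c*-means (FCM; Bezdek, 1981). They attribute the advantage of cluster-based prototypes to averaging, which should suppress the noise in individual samples.

This explanation raises a question: *how many samples does such a prototype actually average?* For *k*-means, the mean cluster size is $n/k$. An FCM prototype generally gives positive weight to every sample, so it might seem to average at least as many. The question is particularly relevant to APL, which in the reported experiments keeps roughly a quarter as many fuzzy prototypes as samples. The classical asymptotic theory of FCM (Yang and Yu, 1992) keeps $k$ fixed, and sensitivity analysis (Imai et al., 1998) looks for influential samples in a given data set. Neither addresses this regime.

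The closest earlier work concerns the fuzzifier $m$. Ismail and Selim (1986) and Kim et al. (1988) test FCM solutions for local optimality by means of the Hessian. Yu et al. (2004) determine when it is stable for all centers to coincide with the sample mean; for spherically symmetric data, the threshold is $m=d/(d-2)$. Winkler et al. (2011) study this collapse in high dimensions. Tiwari and Rathore (2026) observe that the summed membership in distant clusters stays bounded only if $m<1+2/d$. Thus both ends of our range are known critical values, associated with centers that are too strongly influenced by distant samples. Between them we find the opposite behavior, which to our knowledge has not been described.

### 1.2 Our Contributions

Let $s=2/(m-1)$ and $k=\lfloor n^\alpha\rfloor$, and define

$$\alpha_\ell=\frac{\ell s}{s+(\ell-1)d},\qquad \ell=1,2,\ldots$$

When $s<d$, these numbers decrease from $\alpha_1=1$ to $s/d$. We measure the number of samples that a prototype averages by its *effective size*, the reciprocal of its largest weight.

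Our first results concern all local optima. If $s>d-2$, then on every data set each prototype lies within $O(k^{-1/s})$ of a sample (Theorem 3). If $d-2<s<d$ and $\alpha>s/d$, then on random data all effective sizes are bounded, although $n/k$ is a power of $n$ (Theorem 4). It follows that, for these fuzzifiers, insisting on zero training error with overlapping classes turns cluster-based prototypes into instance-based ones (Corollary 5).

We then consider global optima. The effective size has order $n/k$ when $s>d$ (Theorem 6). It has the smaller order $n/k^{d/s}$ when $\max(d-2,d/2)<s<d$ and $\alpha<s/d$ (Theorem 8). Our main result, Theorem 13, assumes in addition that $s\ge d-1$ and that the density is smooth. It states that, **for $\alpha_{\ell+1}<\alpha<\alpha_\ell$, almost every prototype is asymptotically the unweighted mean of exactly $\ell$ samples.** Table 1 shows the outcome for the standard fuzzifier in three dimensions.

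| $\alpha$ | $(0,\frac23)$ | $\cdots$ | $(\frac57,\frac8{11})$ | $(\frac8{11},\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,1)$ |
|---|---|---|---|---|---|---|
| Effective size | order $n^{1-3\alpha/2}$ | $\cdots$ | 4 | 3 | 2 | 1 |

Table 1. The effective size of a typical globally optimal prototype for $d=3$ and $m=2$.

The steps have a simple explanation. A prototype lowers the objective by a separate amount for each sample that lies well within distance $r=k^{-1/s}$ of it. There are about $n(nr^d)^{\ell-1}$ groups of $\ell$ samples that are this close together, a count familiar from random geometric graphs (Penrose, 2003). The prototypes occupy the largest groups that are numerous enough to accommodate them. However, this gain is only a fraction of order $k/n$ of the objective, and all prototypes interact at long range. Most of the proof is devoted to controlling that interaction. The general strategy of truncating the kernel and expanding around a continuous minimizer is borrowed from the study of Riesz energies (see Petrache and Serfaty, 2017).

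Section 2 fixes the notation, and Section 3 treats local optima. Section 4 covers the cases in which prototypes average many samples. Section 5 studies the continuous problem, which Section 6 uses to prove the main result. Section 7 concludes.

## 2 The Effective Size of a Prototype

Let $x_1,\ldots,x_n$ be distinct samples of one class in $R^d$, where $d\ge2$. A *pack* is a list of $k\le n$ prototypes $p_1,\ldots,p_k$. FCM minimizes $\sum_{i,j}u_{ij}^m\|x_j-p_i\|^2$ subject to $u_{ij}\ge0$ and $\sum_iu_{ij}=1$. We write

$$\beta=m-1,\qquad K(x)=\|x\|^{-s},\qquad K_t(x)=\max(\|x\|,t)^{-s},\qquad \phi(v)=v^{-\beta},$$

with $\phi(\infty)=0$. Note that $s\beta=2$ and $sm=s+2$. For a given pack, the optimal memberships and the resulting objective are

$$u_{ij}=\frac{K(x_j-p_i)}{\sum_lK(x_j-p_l)},\qquad J=\sum_j\phi\Big(\sum_iK(x_j-p_i)\Big).$$

Prototypes that coincide with $x_j$ share its membership equally. A pack is *locally* or *globally optimal* if it is a local or global minimizer of $J$. Every locally optimal pack satisfies

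$$p_i=\sum_jw_{ij}x_j,\qquad\text{where } w_{ij}=u_{ij}^m/S_i \text{ and } S_i=\sum_ju_{ij}^m,$$

since otherwise a small move of $p_i$ toward this average would reduce $J$.

**Definition 1** *The effective size of $p_i$ is $N_i=1/\max_jw_{ij}$. We call $p_i$ an $(\ell,\varepsilon)$-mean if there is a set $I$ of exactly $\ell$ indices such that $\sum_j|w_{ij}-\ell^{-1}1_{\{j\in I\}}|\le\varepsilon$.*

Except in Theorem 3, the samples are drawn independently from a bounded density $f$ with compact support. Let $H$ be the convex hull of the support. Rescaling does not change the weights, so we assume that $H$ has diameter at most 1. Locally optimal packs lie in $H$. Hence $\sum_lK(x_j-p_l)\ge k$ and

$$u_{ij}\le\min\{1,(r/\|x_j-p_i\|)^s\},\qquad\text{where } r=k^{-1/s}.\tag{1}$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $B(z,\rho)$ for a closed ball, and w.h.p. for "with probability tending to one."

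**Lemma 2** *W.h.p., every ball of any radius $\rho$ contains at most $C(n\rho^d+\log n)$ samples. On this event, for all $z$ and all $0<t\le b$,*

$$\sum_j\max(\|x_j-z\|,t)^{-\kappa}\le Ct^{-\kappa}(nt^d+\log n)\qquad\text{for each fixed }\kappa>d,\tag{2}$$

$$\sum_{j:\,\|x_j-z\|\le b}K_t(x_j-z)\le C(nb^{d-s}+t^{-s}\log n)\qquad\text{if }s<d.\tag{3}$$

**Proof:** Partition the space into cubes of volume $(\log n)/n$. By the Chernoff and union bounds, w.h.p. each cube contains at most $C\log n$ samples. Covering a ball by cubes gives the first claim. Summing over the balls of radii $t,2t,4t,\ldots$ about $z$ gives (2) and (3). □

## 3 Locally Optimal Prototypes

We begin with a consequence of the second-order optimality condition.

**Theorem 3** *Let $s>d-2$ and $\gamma=1-d/(s+2)$. Consider any locally optimal pack for any set of distinct samples of diameter at most 1. Each prototype $p_i$ has a sample $x_j$, called its anchor, such that*

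$$u_{ij}\ge\gamma\qquad\text{and}\qquad\|x_j-p_i\|\le(\gamma k)^{-1/s}.$$

*A sample anchors at most $1/\gamma$ prototypes, and $S_i\le N_i\le\gamma^{-m}S_i$.*

**Proof:** The case $k=1$ is trivial. Otherwise, fix $i$ and put

$$a(x)=\Big(\sum_{l\ne i}K(x-p_l)\Big)^{-1/s},\qquad a_j=a(x_j).\tag{4}$$

Move $p_i$ to a variable position $z$. If $a_j=0$, the $j$th term of $J$ stays zero. Since $k\le n$, at least one $a_j$ is positive. For such a $j$, write $t=\|z-x_j\|$ and $u=a_j^s/(a_j^s+t^s)$. The $j$th term is then $t^2u^\beta$, which is twice continuously differentiable in $z$, even at $x_j$. Its derivative in $t$ is $2tu^m$, and $t\,du/dt=-su(1-u)$. Its Laplacian is therefore

$$2u^m\big(d-(s+2)(1-u)\big)=2(s+2)u^m(u-\gamma).$$

At a local minimum these Laplacians have a non-negative sum, so $u_{ij}\ge\gamma$ for some $j$. The other claims follow from (1), from $\sum_iu_{ij}=1$, and from $N_i=S_i/\max_ju_{ij}^m$. □

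When $s<d$ and $k$ is large, the distance to the anchor is smaller than the typical spacing $n^{-1/d}$ of the samples. This leads to the following.

**Theorem 4** *Let $d-2<s<d$, $\ell\ge1$ and $\alpha_{\ell+1}<\alpha<1$. There are a constant $Q$ and a sequence $\varepsilon_n\to0$ such that, w.h.p., the following hold for every locally optimal pack of any size $k\in[\lfloor n^\alpha\rfloor,n]$.*

*(a) Each prototype puts weight at least $1-\varepsilon_n$ on at most $Q$ samples.*

*(b) All but $\varepsilon_nk$ prototypes put weight at least $1-\varepsilon_n$ on at most $\ell$ samples.*

**Proof:** Let

$$t=n^{-\alpha/s}(\log n)^{2/s}.\tag{5}$$

Since $\alpha>s/d$, we have $nt^d\to0$. By (1), and (2) with $\kappa=s+2$,

$$\sum_{j:\,\|x_j-p_i\|>t}u_{ij}^m\le C(r/t)^{s+2}\log n\le C(\log n)^{1-2m}\to0.\tag{6}$$

As $S_i\ge\gamma^m$, the samples in $B(p_i,t)$ carry weight $1-o(1)$. For large $n$, they include the anchor.

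Call a sample *$q$-crowded* if at least $q$ other samples lie within distance $4t$ of it. The expected number of $q$-crowded samples is at most

$$n(Cnt^d)^q=n^{1-q(\alpha d/s-1)+o(1)}.\tag{7}$$

If $B(p_i,t)$ contains more than $q$ samples, the anchor of $p_i$ is $q$-crowded. For a large constant $q=Q$, (7) tends to zero, which proves (a). For $q=\ell$, the exponent in (7) is less than $\alpha$, because $\alpha>\alpha_{\ell+1}$. Each sample anchors at most $1/\gamma$ prototypes, so (b) follows from Markov's inequality. □

The theorem fails for $s<d-2$. Let $\lambda_{\max}$ be the largest eigenvalue of $n^{-1}\sum_je_je_j^T$, where $e_j$ is the unit vector from the sample mean to $x_j$. Placing all prototypes at the sample mean is locally optimal when $(s+2)\lambda_{\max}<1$ (Yu et al., 2004), and then $N_i=n$. For a spherically symmetric density, $\lambda_{\max}\to1/d$. Theorem 6 will show that the conclusion also fails for $s>d$.

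We now return to classification. A sample is *absorbed* if it is strictly closer to some prototype of its own label than to all prototypes of other labels. The hard version of APL aims to absorb every sample.

**Corollary 5** *Let $d-2<s<d$. Draw $n$ independent labeled samples from a distribution with finitely many labels, feature density $f$, and Bayes risk $L^*>0$. W.h.p., every family of locally optimal packs, one per label, that absorbs all samples has the following property: all but a fraction $o(1)$ of its prototypes put weight $1-o(1)$ on a single sample.*

**Proof:** We first use a standard counting argument to bound the total number $k$ of prototypes from below. The labels predicted for the samples are determined by the labels of the prototypes and the signs of the polynomials $\|x_j-p_i\|^2-\|x_j-p_l\|^2$, $i<l$, in $dk$ variables. Absorption survives small perturbations, so it suffices to count sign patterns without zeros. By Warren (1968), $P\ge v$ quadratic polynomials in $v$ variables have at most $(8eP/v)^v$ such patterns. Hence at most $n^{Ck}$ labelings can be absorbed by $k$ prototypes.

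Given the features, any one labeling has probability at most $\prod_j\max_y\Pr\{y\mid x_j\}$. By the law of large numbers, this is w.h.p. at most $e^{-nL^*/2}$. A union bound shows that, w.h.p., absorption requires $k\ge cn/\log n$.

Fix $\alpha\in(\alpha_2,1)$. Packs with fewer than $n^\alpha$ members hold a vanishing fraction of the prototypes. To the other packs we apply Theorem 4(b) with $\ell=1$. □

## 4 Prototypes That Average Many Samples

From now on, $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Fix a prototype $p_i$ of a globally optimal pack, and define $a_j$ by (4). If $p_i$ is removed and then reinserted at $z$, the reinsertion lowers $J$ by

$$\Gamma(z)=\sum_jh_j(z),\qquad h_j(z)=a_j^2\big[1-\phi\big(1+a_j^sK(x_j-z)\big)\big],$$

where $h_j=0$ if $a_j=0$. Thus $p_i$ maximizes $\Gamma$ over $R^d$. Moreover,

$$h_j(p_i)=a_j^2\big[1-(1-u_{ij})^\beta\big]\le m\,a_j^2u_{ij}.\tag{8}$$

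### 4.1 Fuzzifiers Below $1+2/d$

**Theorem 6** *Let $s>d$, and let $f$ be bounded away from zero on $H$. W.h.p., every globally optimal pack satisfies $\min_iN_i\ge cn/k$ and $k^{-1}\sum_iN_i\le Cn/k$.*

**Proof:** The upper bound follows from Theorem 3 and $\sum_iS_i\le n$.

For the lower bound, let $A=a(z)\le1$ be the maximum of $a$ on $H$. Remove from $H$ the balls of radius $ck^{-1/d}$ about the prototypes, with $c$ so small that half the volume remains. The average of $a^{-s}$ over the remainder is at most $Ck\cdot k^{(s-d)/d}$. Hence $A\ge ck^{-1/d}$.

The function $a$ is 1-Lipschitz, since $\|\nabla a\|\le\sum_{l\ne i}(a/\|x-p_l\|)^{s+1}\le1$. Each sample in $B(z,A/2)$ therefore has $a_j\ge A/2$ and $h_j(z)\ge cA^2$. By convexity of $H$, this ball has probability at least $cA^d$. Chernoff bounds over a polynomial-size net of centers and radii show that, w.h.p., every such ball contains at least $cnA^d$ samples. So $\Gamma(p_i)\ge\Gamma(z)\ge cnA^{d+2}$, and (8) gives $\sum_ju_{ij}\ge cnA^d$.

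Since $u_{ij}\le(A/\|x_j-p_i\|)^s$, (2) shows that the samples outside $B(p_i,LA)$ contribute at most $CL^{d-s}nA^d$ to this sum. For a large constant $L$, the samples inside the ball thus contribute at least $cnA^d$. There are at most $CnA^d$ of them, so Jensen's inequality gives $N_i\ge S_i\ge cnA^d\ge cn/k$. □

### 4.2 Fuzzifiers Above $1+2/d$

When $s<d$, distant samples dominate $\Gamma$. To isolate the nearby ones, we move $p_i$ randomly in a way that distant samples do not detect to first order.

**Lemma 7** *Let $d-2<s<d$. There are probability densities $\sigma_\rho$, $\rho>0$, such that*

$$\int K(x-z)\sigma_\rho(z)\,dz=K(x)\qquad\text{whenever }\|x\|\ge\rho.$$

*They satisfy $\sigma_\rho(z)\le C\rho^{d-s}\max(\|z\|,\rho)^{s-2d}$, and they give mass at least $c(\rho/R)^{d-s}$ to $\{\|z\|\ge R\}$ for every $R\ge\rho$.*

**Proof:** Consider the probability density on $\{\|z\|>\tau\}$ that is a constant multiple of

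$$\tau^{d-s}(\|z\|^2-\tau^2)^{-(d-s)/2}\|z\|^{-d}.$$

The mean-value formula of M. Riesz states that its convolution with $K$ equals $K(x)$ for $\|x\|>\tau$ (Landkof, 1972, Chapter I; Bucur, 2016). Let $\sigma_\rho$ be its average over $\tau\in[\rho/2,\rho]$. The bounds follow by integration, since $(d-s)/2<1$. □

**Theorem 8** *Let $\max(d-2,d/2)<s<d$ and $\alpha<s/d$. W.h.p., every prototype of every globally optimal pack satisfies $cn/k^{d/s}\le N_i\le Cn/k^{d/s}$.*

**Proof:** Here $nr^d=n/k^{d/s}$ is a positive power of $n$. By (1) and (2), $S_i\le Cnr^d$, so the upper bound follows from Theorem 3.

For the lower bound, note that $a_j\le(k-1)^{-1/s}\le Cr$ for all $j$. At most $Cknr^d=o(n)$ samples lie within $r$ of a prototype. By (3), the sum of $a_j^{-s}$ over the other samples is at most $Ckn$. Hence $a_j\ge cr$ for at least half of the samples.

We use the elementary bounds, valid for $v\ge0$,

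$$c\min(v,1)\le1-\phi(1+v)\le\beta v,\qquad 1-\phi(1+v)\ge\beta v-C\min(v,v^2).\tag{9}$$

The first gives $\Gamma(p_i)\ge c\sum_ja_j^{s+2}\ge cnr^{s+2}$. The second then gives $\Gamma(z)\le\Gamma(p_i)/2$ whenever $\|z-p_i\|\ge R$, for a large constant $R$. Let $\rho=Lr$, where $L\ge1$ is a constant, and put $\bar\Gamma=\int\Gamma(p_i+z)\sigma_\rho(z)\,dz$. Since $p_i$ maximizes $\Gamma$, Lemma 7 yields

$$\bar\Gamma\le\Gamma(p_i)-cL^{d-s}nr^{d+2}.\tag{10}$$

Next, let $\chi=\min(K,K^2)$, which is integrable because $s<d<2s$. The last bound in (9) gives

$$h_j(z)\ge\beta a_j^{s+2}K(x_j-z)-Cr^2\chi\big((x_j-z)/r\big).$$

If $\|x_j-p_i\|\ge\rho$, the first term averages to $\beta a_j^{s+2}K(x_j-p_i)\ge h_j(p_i)$ under the random move. By (2) with $\kappa=2d-s$, we have $\sum_j\sigma_\rho(x_j-y)\le Cn$ for all $y$. The averaged error terms therefore sum to at most $Cnr^2\int\chi(y/r)\,dy\le Cnr^{d+2}$. Using $h_j\ge0$ for the remaining samples, we obtain

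$$\bar\Gamma\ge\Gamma(p_i)-\sum_{j:\,\|x_j-p_i\|<\rho}h_j(p_i)-Cnr^{d+2}.\tag{11}$$

The constants in (10) and (11) do not depend on $L$. For large $L$, the sum in (11) is thus at least $nr^{d+2}$. By (8), the memberships $u_{ij}$ of these samples sum to at least $cnr^d$. There are at most $CL^dnr^d$ of them, and Jensen's inequality gives $N_i\ge S_i\ge cnr^d$. □

## 5 The Continuous Problem

In this section and the next, we make the following assumption.

**(A)** The density $f$ is twice continuously differentiable on $R^d$, $d-1\le s<d$, and $2s>d$.

The last condition excludes only the pair $d=2$, $m=3$. For a probability measure $\nu$ on $H$, define

$$U^\nu(x)=\int K(x-y)\,d\nu(y),\qquad F(\nu)=\int\phi(U^\nu(x))f(x)\,dx.$$

A subscript $t\le1$ indicates that $K$ is replaced by $K_t$. On $H$ we have $U^\nu\ge U_t^\nu\ge1$, and $\phi$ is Lipschitz on $[1,\infty)$. Therefore

$$0\le F_t(\nu)-F(\nu)\le C\int(K-K_t)\le Ct^{d-s}.\tag{12}$$

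Each $F_t$ is weakly continuous, so $F$ is too, and it attains its minimum $F^*$. Since potentials are finite almost everywhere, $F^*>0$.

**Lemma 9** *Let $\nu$ minimize $F$. Put $U=U^\nu$, $g=fU^{-m}$ and $W(z)=\int K(x-z)g(x)\,dx$. Then $W\le F^*$ on $R^d$, $U$ is bounded on $R^d$, and $f$ is bounded away from zero on the support of $\nu$.*

**Proof:** For $z\in H$, dominated convergence shows that the derivative of $F((1-\tau)\nu+\tau\delta_z)$ at $\tau=0^+$ is $\beta(F^*-W(z))$. Hence $W\le F^*$ on $H$. Projecting a point onto $H$ cannot decrease $W$, so the inequality holds everywhere. Since $W$ is continuous and $\int W\,d\nu=\int Ug=F^*$, we have $W=F^*$ on the support of $\nu$.

Let $y$ be in that support. We have $W\le F^*/2$ outside a ball of constant radius about $y$. For small $\rho$, Lemma 7 gives

$$c\rho^{d-s}\le W(y)-\int W(y+z)\sigma_\rho(z)\,dz\le\int_{B(y,\rho)}K(x-y)g(x)\,dx\le C\rho^{d-s}\sup_{B(y,\rho)}g.$$

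As $U$ is lower semicontinuous, $g$ is upper semicontinuous. Letting $\rho\to0$ gives $g(y)\ge c$, that is, $f(y)\ge cU(y)^m\ge c$. This also bounds $U$ on the support.

Finally, let $x$ be any point and $y$ its nearest point in the support. Then $\|y-z\|\le2\|x-z\|$ for all $z$ in the support, so $U(x)\le2^sU(y)$. □

**Lemma 10** *The minimizer of $F$ is unique and has a square-integrable density.*

**Proof:** Let $\nu$ be a minimizer, and let $\nu'$ be a probability measure on $H$ with bounded potential. We have $\int gU^{\nu'}=\int W\,d\nu'\le F^*=\int gU$. Strong convexity of $\phi$ on bounded intervals then gives

$$F(\nu')-F^*\ge c\int(U^{\nu'}-U)^2f,\tag{13}$$

where $c$ depends only on $m$ and on the bounds for the two potentials.

We apply the classical method of difference quotients. By Lemma 9, the translates $\nu_{\pm y}$ of $\nu$ by $\pm y$ are supported in $H$ when $y$ is small. Changing variables,

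$$F(\nu_y)+F(\nu_{-y})-2F^*=\int\phi(U(x))\big[f(x+y)+f(x-y)-2f(x)\big]dx\le C\|y\|^2.$$

By (13), $\int(U(x-y)-U(x))^2f(x)\,dx\le C\|y\|^2$. Since $f\ge c$ on a neighborhood of the support of $\nu$, the weak gradient of $U$ is square integrable there. Off the support, $U$ is smooth. At infinity, $U=O(\|x\|^{-s})$ and $\nabla U=O(\|x\|^{-s-1})$. Thus $U$ and $\nabla U$ belong to $L^2(R^d)$.

The Fourier transforms satisfy $\hat U(\xi)=C\|\xi\|^{s-d}\hat\nu(\xi)$. Hence $\int\|\xi\|^{2(1+s-d)}|\hat\nu(\xi)|^2d\xi<\infty$. Because $s\ge d-1$ and $|\hat\nu|\le1$, we get $\hat\nu\in L^2$, and so $\nu$ has a density in $L^2$.

If $\nu'$ is another minimizer, (13) gives $U^{\nu'}=U$ almost everywhere on $\{f>0\}$. This set carries both measures, and both have densities in $L^2$. By Plancherel's identity,

$$0=\int(U-U^{\nu'})\,d(\nu-\nu')=C\int\|\xi\|^{s-d}|\hat\nu-\hat\nu'|^2\,d\xi,$$

so $\nu=\nu'$. □

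Henceforth $\nu^*$ denotes the minimizer, $U=U^{\nu^*}$, and $\Lambda=\int\phi(U)\,d\nu^*>0$.

## 6 Prototypes That Average Exactly $\ell$ Samples

Throughout this section, we assume (A) and $\alpha_{\ell+1}<\alpha<\alpha_\ell$. With $\lambda=nr^d$, the inequalities $1/2<s/d<\alpha<\alpha_\ell$ imply

$$\lambda\to0,\qquad \frac{k\log n}{n\lambda^{\ell-1}}\to0,\qquad \sqrt n=o(k).\tag{14}$$

We identify a pack with the measure $\nu=k^{-1}\sum_i\delta_{p_i}$. Then $J=k^{-\beta}G(\nu)$, where $G(\nu)=\sum_j\phi(U^\nu(x_j))$. Let $G^*$ be the minimum of $G$ over packs of $k$ prototypes in $H$. We write $o_P(k)$ for a quantity whose ratio to $k$ tends to zero in probability.

### 6.1 Constructing a Good Pack

We draw prototypes at random from places where $\ell$ samples nearly coincide, weighted so that on average they follow $\nu^*$.

**Lemma 11** $G^*\le nF^*-\ell\Lambda k+o_P(k)$.

**Proof:** Adding, deleting or replacing one sample changes $G^*$ by at most 1. The Efron-Stein inequality therefore gives $\operatorname{Var}G^*\le n$. Also, replacing the samples by a Poisson process $\Pi$ of intensity $nf$ changes $EG^*$ by at most $\sqrt n$. By (14), it suffices to prove that $EG^*\le nF^*-\ell\Lambda k+o(k)$ for $\Pi$.

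Fix a small $\varepsilon\in(0,1/4)$ and let $\eta=\varepsilon r$. Rates of convergence below may depend on $\varepsilon$, but the constants $c$ and $C$ do not.

*Step 1: The construction.* For $y$ in the support of $\nu^*$, let $M(y)$ be the number of points of $\Pi$ in $B(y,\eta)$. By Lemma 9, its mean $\mu(y)=n\int_{B(y,\eta)}f$ lies between $c\varepsilon^d\lambda$ and $C\varepsilon^d\lambda$ for large $n$. Put $\pi(y)=\Pr\{M(y)\ge\ell\}$ and $\pi_0=\inf_y\pi(y)$. By (14), uniformly in $y$,

$$\frac{\mu(y)\Pr\{M(y)=\ell-1\}}{\pi(y)}=\frac{\ell\Pr\{M(y)=\ell\}}{\pi(y)}\to\ell,\qquad \theta:=\frac{kr^d\log n}{\pi_0}\to0.\tag{15}$$

Let $\Omega$ be the set of support points $y$ with $\nu^*(B(y,2r))\le r^d\log n$, so that

$$\nu^*(B(y,2r))/\pi_0\le\theta/k\qquad\text{for }y\in\Omega.\tag{16}$$

Lemma 10 and the Lebesgue differentiation theorem give $\nu^*(\Omega)\to1$. By discarding a subset of measure at most $1/n$, we may assume that $\nu^*(\Omega)<1$.

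Define $\omega(y)=1_{\{M(y)\ge\ell\}}/\pi(y)$ on $\Omega$, and $\omega(y)=1$ elsewhere. Let $d\tilde\nu=\omega\,d\nu^*$, and let $Z>0$ be the total mass of $\tilde\nu$. Given $\Pi$, draw $k$ prototypes independently from $\tilde\nu/Z$, and call the resulting pack $\nu$.

We have $E\omega(y)=1$. The variables $\omega(y)$ and $\omega(y')$ are independent unless $y,y'\in\Omega$ and $\|y-y'\|\le2\eta$, and in that case $E[\omega(y)\omega(y')]\le1/\pi_0$. Using (16) and $2\psi(y)\psi(y')\le\psi(y)^2+\psi(y')^2$, we find that every bounded measurable $\psi\ge0$ satisfies

$$\operatorname{Var}\int\psi\,d\tilde\nu\le\frac\theta k\int\psi^2\,d\nu^*,\qquad\text{and also}\qquad E[Z\omega(y)]\le1+\frac\theta k.\tag{17}$$

In particular, $EZ=1$ and $\operatorname{Var}Z\le\theta/k$.

*Step 2: The cost at a fixed point.* For $x\in H$, let $\Phi_x=\Phi_x(\Pi)$ be the conditional mean of $\phi(U^\nu(x))$ given $\Pi$. Put $T=ZU_r^\nu(x)$. Its conditional mean is $\int K_r(x-y)\,d\tilde\nu(y)$, and its conditional variance is at most $(Z/k)\int K_r(x-y)^2\,d\tilde\nu(y)$. By (17),

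$$ET=U_r(x),\qquad \operatorname{Var}T\le\frac3k\int K_r(x-y)^2\,d\nu^*(y).$$

We have $\phi(U^\nu(x))\le(Z/T)^\beta\le1$, and $1\le U_r(x)\le\sup U$. The function $(Z/T)^\beta$ is bounded above by its first-order Taylor polynomial at $(Z,T)=(1,U_r(x))$ plus $C[(Z-1)^2+(T-U_r(x))^2]$. When both deviations are at most $1/2$, this follows from Taylor's theorem. Otherwise it follows, for large $C$, from $(Z/T)^\beta\le1$.

The linear terms have mean zero, and $K_r(x-y)\ge1$ on $H\times H$. Hence

$$E\Phi_x\le\phi(U_r(x))+\frac Ck\int K_r(x-y)^2\,d\nu^*(y).$$

Since $2s>d$, we have $\int K_r^2\le Cr^{d-2s}$. Also, $nr^{d-s}=nr^{d-2s}/k=\lambda k$. With (12), this gives

$$n\int E\Phi_x\,f(x)\,dx\le nF^*+C\lambda k.\tag{18}$$

*Step 3: The cost at a sample.* The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives

$$EG^*\le E\sum_{x\in\Pi}\Phi_x(\Pi)=n\int E\Phi_x(\Pi\cup\{x\})f(x)\,dx.$$

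Inserting $x$ adds to $\tilde\nu$ a measure on $B(x,\eta)$ whose mass is

$$\zeta_x=\int_{\Omega\cap B(x,\eta)}\frac{1_{\{M(y)=\ell-1\}}}{\pi(y)}\,d\nu^*(y)\le\frac\theta k.$$

The probability that some prototype is drawn from the added measure is $P_x=1-(1+\zeta_x/Z)^{-k}$. By Bernoulli's inequality,

$$\frac{k\zeta_x}{Z+\theta}\le P_x\le\frac{k\zeta_x}{Z}.\tag{19}$$

If this happens, the potential of the pack at $x$ is at least $\eta^{-s}/k=\varepsilon^{-s}$, so the cost at $x$ is at most $\varepsilon^2$. If it does not, the pack has the same law as before the insertion. Thus $\Phi_x(\Pi\cup\{x\})\le(1-P_x)\Phi_x+\varepsilon^2P_x$.

Fubini's theorem and (15) give $n\int E\zeta_x\,f(x)\,dx\to\ell$. Moreover, $P_x\le2k\zeta_x+1_{\{Z<1/2\}}$ and $n\Pr\{Z<1/2\}\le4n\theta/k=o(k)$. Combining these facts with (18), we obtain

$$EG^*\le nF^*-n\int E[P_x\Phi_x]f(x)\,dx+2\varepsilon^2\ell k+o(k).\tag{20}$$

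*Step 4: The size of the gain.* For $y\in\Omega$, put

$$Z_y=\tilde\nu\big(R^d\setminus B(y,r)\big),\qquad V_y=\int_{\|z-y\|>r}K(y-z)\,d\tilde\nu(z).$$

Since $2\eta<r$, the pair $(Z_y,V_y)$ is independent of $M(y)$. We have $EV_y\le U(y)$, and (16) gives $0\le Z-Z_y\le\theta/k$. The event $\mathcal E_y=\{|Z_y-1|\le\varepsilon\}$ therefore has probability $1-o(1)$, uniformly in $y$. Let $\Psi_y=\phi(V_y)$ on $\mathcal E_y$ and $\Psi_y=0$ otherwise. Jensen's inequality, conditional on $\mathcal E_y$, gives

$$E\Psi_y\ge\Pr\{\mathcal E_y\}^m\phi(U(y)).\tag{21}$$

Given $\Pi$, no prototype falls in $B(y,r)$ with probability at least $1-\theta/Z$. Conditional on this, $U^\nu(y)$ has mean $V_y/Z_y$, and $U^\nu(x)\le(1-\varepsilon)^{-s}U^\nu(y)$ for all $x\in B(y,\eta)$. For such $x$ and large $n$, another application of Jensen's inequality shows that on $\mathcal E_y$

$$\Phi_x\ge(1-\theta/Z)(1-\varepsilon)^2\phi(V_y/Z_y).$$

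Hence $\Phi_x/(Z+\theta)\ge(1-C\varepsilon)\Psi_y$ in all cases. By (19), Fubini's theorem and the independence of $\Psi_y$ and $M(y)$,

$$n\int E[P_x\Phi_x]f(x)\,dx\ge(1-C\varepsilon)k\int_\Omega\frac{\mu(y)\Pr\{M(y)=\ell-1\}}{\pi(y)}\,E\Psi_y\,d\nu^*(y).$$

By (15) and (21), the right side is at least $(1-C\varepsilon)\ell\Lambda k-o(k)$. We insert this in (20) and let $\varepsilon\to0$. □

### 6.2 The Structure of Optimal Packs

Let $t$ be as in (5), and let $G_t(\nu)=\sum_j\phi(U_t^\nu(x_j))$. The next lemma shows that no gain of order $k$ remains once the kernel is truncated at $t$.

**Lemma 12** $\inf_\nu G_t(\nu)\ge nF^*-o_P(k)$, *where $\nu$ ranges over all probability measures on $H$.*

**Proof:** Convexity gives $\phi(v)\ge m\phi(u)-\beta u^{-m}v$. Taking $u=U(x_j)$ and $v=U_t^\nu(x_j)$, we get

$$G_t(\nu)\ge m\sum_j\phi(U(x_j))-\beta\sup_{z\in H}W_n(z),\qquad W_n(z)=\sum_jU(x_j)^{-m}K_t(x_j-z).$$

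The first sum has mean $nF^*$ and variance at most $n$, so it equals $nF^*+o_P(k)$.

By Lemma 9, $EW_n(z)\le nF^*$. The terms of $W_n(z)$ lie in $[0,t^{-s}]$, and their variances sum to at most $Cnt^{d-2s}\le t^{-2s}$ for large $n$. The Lipschitz constant of $W_n$ is polynomial in $n$. Bernstein's inequality on a polynomial-size net of $H$ therefore gives, w.h.p.,

$$\sup_{z\in H}W_n(z)\le nF^*+Ct^{-s}\log n=nF^*+o(k).$$

The lemma follows because $m-\beta=1$. □

These two lemmas lead to the main result.

**Theorem 13** *Assume (A), and let $k=\lfloor n^\alpha\rfloor$ with $\alpha_{\ell+1}<\alpha<\alpha_\ell$. For every $\varepsilon>0$, w.h.p., at least $(1-\varepsilon)k$ prototypes of every globally optimal pack are $(\ell,\varepsilon)$-means. Moreover,*

$$\min J=k^{1-m}\big(nF^*-\ell\Lambda k+o_P(k)\big).$$

**Proof:** Let $\nu$ be a globally optimal pack. All estimates below are uniform over such packs. Put

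$$v_j=\frac{U_t^\nu(x_j)}{U^\nu(x_j)}\in[0,1],\qquad \Delta_j=\phi(U_t^\nu(x_j))\,(1-v_j^\beta)\in[0,1].$$

By Lemmas 11 and 12,

$$\sum_j\Delta_j=G_t(\nu)-G(\nu)\ge\ell\Lambda k-o_P(k).\tag{22}$$

Note that $\Delta_j=0$ unless $x_j$ is within $t$ of a prototype.

Call a sample *crowded* if it is $\ell$-crowded. By (7), there are $o_P(k)$ crowded samples. Assign each uncrowded sample that is within $t$ of a prototype to one such prototype, and let $I_i$ index the samples assigned to $p_i$. If $I_i$ is non-empty, then $B(p_i,3t)$ contains at most $\ell$ samples, since all of them are within $4t$ of an uncrowded sample. In particular, $|I_i|\le\ell$ and $\sum_j\Delta_j\le\ell k+o_P(k)$.

*Step 1: The pack converges to $\nu^*$.* Fix $b\in(0,1)$. The functions $\phi(U_b^{\nu'})$, where $\nu'$ ranges over probability measures on $H$, are uniformly bounded and equicontinuous on $H$. They therefore obey a uniform law of large numbers. By (3), w.h.p., $G_b(\nu)-G_t(\nu)\le Cnb^{d-s}+o(n)$. Since $k=o(n)$,

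$$F(\nu)\le F_b(\nu)=\frac{G_b(\nu)}n+o_P(1)\le\frac{G^*}n+Cb^{d-s}+o_P(1).$$

As $b$ is arbitrary, Lemma 11 gives $F(\nu)\to F^*$ in probability. By weak compactness, continuity of $F$ and Lemma 10, $\nu\to\nu^*$ weakly in probability. For fixed $b$, it follows that $U_b^\nu\to U_b$ uniformly on $H$ in probability.

*Step 2: Almost every prototype obtains the full gain.* Define the deficit of $p_i$ as

$$D_i=\ell-|I_i|+\sum_{j\in I_i}v_j^\beta\in[0,\ell].$$

For $j\in I_i$ and large $n$, Step 1 gives $\phi(U_t^\nu(x_j))\le\phi(U_b^\nu(x_j))=\phi(U_b(p_i))+o_P(1)$, uniformly in $i$ and $j$. Therefore

$$\sum_j\Delta_j\le\sum_i\phi(U_b(p_i))(\ell-D_i)+o_P(k)\le\ell k\int\phi(U_b)\,d\nu^*-\phi(\sup U)\sum_iD_i+o_P(k).$$

The integral decreases to $\Lambda$ as $b\to0$, and $\phi(\sup U)>0$ by Lemma 9. Comparing with (22), we conclude that

$$\sum_iD_i=o_P(k),\qquad \sum_j\Delta_j=\ell\Lambda k+o_P(k).\tag{23}$$

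The second relation and Lemma 12 give a lower bound on $G^*$ that matches Lemma 11. This proves the formula for $\min J$.

*Step 3: The weights are equal.* Fix $\delta\in(0,1)$. By (23), all but $o_P(k)$ indices $i$ have $D_i<\delta^\beta$. For these, $|I_i|=\ell$ and $v_j<\delta$ for each $j\in I_i$. Furthermore, $B(p_i,3t)$ contains only the samples indexed by $I_i$.

Suppose that another prototype $p_l$ is within $t$ of one of these samples. Then $B(p_l,t)\subseteq B(p_i,3t)$, so every sample in $B(p_l,t)$ is assigned to $p_i$. Hence $D_l=\ell$, and $l$ determines $i$. By (23), this happens for only $o_P(k)$ indices $i$.

For each remaining $i$ and each $j\in I_i$, all other prototypes are farther than $t$ from $x_j$. Thus

$$1-u_{ij}\le U_t^\nu(x_j)/U^\nu(x_j)=v_j<\delta.$$

The samples outside $I_i$ are farther than $t$ from $p_i$, so (6) gives $\sum_{j\notin I_i}u_{ij}^m=o(1)$. For small $\delta$ and large $n$, normalizing the numbers $u_{ij}^m$ shows that $p_i$ is an $(\ell,\varepsilon)$-mean. □

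## 7 Conclusion

We have shown that the amount of averaging in a fuzzy prototype is not determined by the ratio of samples to prototypes. For $1+2/d<m<1+2/(d-2)$, it is bounded at every local optimum once $k=n^\alpha$ with $\alpha>2/(d(m-1))$. Under (A), it falls through every positive integer at global optima as $\alpha$ increases, until almost all prototypes are in effect single samples. Fuzzifiers below $1+2/d$ retain the expected amount of averaging at global optima.

Our results concern exact optima for the Euclidean distance. They do not cover the kernelized version of APL, FCM runs stopped after a fixed number of iterations, or packs that APL replaces by their seeds. We have also not treated the critical values $s=d$, $s=d-2$, $\alpha=s/d$ and $\alpha=\alpha_\ell$. For $d-2<s<d-1$, Theorem 4 gives the upper bound $\ell$, but we have not proved a matching lower bound when $\ell\ge2$. The main missing ingredient is a density for the continuous minimizer in that range.
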